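# Self-Organized Chunking by Anticipation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The anticipation model of Wang and Yuwono can learn a temporal sequence only if its contexts fit into short-term memory. We prove that this limit can be removed by chunks that end wherever anticipation fails. The network is a stack of first-order predictors, built from idealized units with exact integer arithmetic, with seven short-term registers per layer. Let $F$ be the largest number of occurrences of a symbol in the training set. Let $m$ be the least number of detectors plus errors of a single-layer anticipation model with unlimited short-term memory. For every training set, learning ends after at most $2+\log_2F$ sweeps, with at most $1+\log_2F$ layers and at most $2m+1$ detectors in each. The network then returns the exact training frequencies of the continuations of any cue. Among generators whose parameters and registers have a number of bits logarithmic in the network size, the worst-case size is optimal up to a factor $O(\log\log F)$. The same holds for the number of registers, among such generators of comparable size. Sequences can also be added one at a time with no retroactive interference. The depth is then polylogarithmic with high probability if their order is random, although a bad order can make it large.**

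## I. Introduction

People reproduce long sequences whose ambiguities are resolved only by remote events, yet short-term memory (STM) holds about seven items [16]. The usual explanation is chunking. A theory of chunking must say how the chunks are found, and why finding them does not consume an enormous number of units.

We first fix terminology. A *sequence* has the form $\vdash p_1\cdots p_n\,\#$ with $n\ge1$, where the $p_i$ are symbols and $\vdash$, $\#$ are markers. A *training set* $T$ consists of $q$ distinct sequences of total length $N$, markers included. Subsequences are contiguous, and $n(w)$ is the number of occurrences of $w$ in $T$. We call $y$ a *follower* of $w$ if $n(wy)>0$. The *degree* $k$ of $T$ is the least positive integer such that no marker-free subsequence of length $k$ has two followers. The *multiplicity* $F\le N$ is the largest $n(x)$ over symbols $x$. Logarithms are to base 2.

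In the model of Wang and Yuwono [22], each detector is tuned to a context and anticipates one symbol. The longest matching context masks the shorter ones, and a mismatch lengthens a context. They proved that a sequence is learned if its degree is at most the STM capacity and there are enough detectors, and they estimated the training time at $k(k+1)/2$ sweeps at most. For larger degrees they proposed a hierarchy of chunks, following Wang and Arbib [21], and left its self-organization as an open problem. Their later paper [23] added a network that detects repeated subsequences and showed by simulation that it reduces retraining.

The idea of placing boundaries at unpredictable points has a long history in linguistics and cognitive science [8], [6], [24]. Schmidhuber's principle of history compression [19] is the closest antecedent of our network: each predictor in a hierarchy passes upward only its unexpected inputs, with their timing. Related rules are used in current learning systems [18], [9]. Such recoding is known to lose no information. To our knowledge, however, no worst-case bound has shown it to be efficient. The layers might be very numerous, and since the items of each layer are combinations of the items below, the vocabulary might grow exponentially with height.

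Text compression supplies other ways to build hierarchies. Sequitur [17] chunks repeated pairs, and several simple compressors of this general kind can be worse than the smallest grammar by a polynomial factor [3]. Recompression and locally consistent parsing give near-optimal grammars and indexes [10], [12], [13], with better size bounds than ours. They place their boundaries by specially designed symmetry-breaking procedures. Kosoy [14] and Avnery [1] obtain mistake bounds for prediction by using compressed indexes. None of these results says whether mismatch itself is an adequate rule for chunking.

This paper shows that it is. Our benchmark is the best single-layer model, with its STM limit removed. A *flat model* $P$ is a finite set of distinct nonempty contexts of any lengths, possibly beginning with $\vdash$. Each anticipates a symbol or $\#$. After each nonempty proper prefix of a training sequence, the longest context that is a suffix of that prefix wins. An error occurs if there is no winner or if its anticipation is wrong. Let $E(P)$ be the number of errors on $T$, and put

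$$m=\min_P\,\bigl(|P|+E(P)\bigr). \tag{1}$$

If a model as in [22] uses $M$ detectors to generate all the sequences from distinct first symbols, then $m\le M+q\le2M$.

The analysis rests on two facts. Chunking at mismatches never increases a certain branching number, which keeps every layer within $2m+1$ detectors. Anticipating the most frequent follower halves the multiplicity at each layer, which makes the depth logarithmic. The branching number is a relative of counts of special factors [2] and of suffixient sets [4], [7]. The recoding resembles that by return words [5], and the halving is the familiar heavy-path argument [20].

Section II describes the architecture, and Section III gives the rules for learning and generation. Section IV proves the main theorem. Section V treats one-shot training, the progress made by each layer, incremental learning, and a lower bound. Section VI is a general discussion.

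## II. Network Architecture

The network has layers $0,1,2,\ldots$, with layers and units recruited as needed. The *items* of layer 0 are the symbols. The items of layer $j+1$ are detectors of layer $j$. Markers are not items.

Each item $x$ has a *modulator*, which stores one anticipated follower $f(x)$. A *lateral connection* counts the occurrences of each observed pair $xy$. A *detector* is committed in one shot to three items or markers and one integer duration. It also counts its own activations during training.

The STM of a layer consists of seven registers.

- Four *recency* registers hold the two components $x,s$ on either side of the latest chunk boundary, the number $c$ of items received from $s$ onward, and the latest item $e$.
- Three *primacy* registers are used for cued recall. They hold the first item $v$ received, the number $\lambda$ of items received before the first boundary, and the item $v'$ just after that boundary.

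Two further bits serve the whole network. They record whether a cue began with $\vdash$ and whether it has been found to be unfamiliar.

We assume that units can compare, add, multiply and divide integers exactly, and that activity settles between successive input symbols. The work in one settling period will be linear in the size of the network. The settling assumption extends the one made in [22] for winner-take-all competition.

## III. Learning Algorithm

### A. Model Definition

Layer $j$ receives a set $T_j$ of sequences, called *transcripts*, with $T_0=T$. Counts in $T_j$ are written $n_j$. The anticipations are *admissible* if $f(x)$ is a follower of $x$ in $T_j$ for every item $x$ of every layer $j$.

A pair $xy$ is a *mismatch* if $x$ is an item and $y\ne f(x)$. A *break* is a mismatch or a pair containing a marker. A break without a marker is *inner*. A *chunk* is a subsequence

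$$z=z_0\,[z_1\cdots z_\ell]\,z_{\ell+1},\qquad \ell\ge1, \tag{2}$$

whose first and last pairs are its only breaks. The bracketed part is its *body*. The bodies partition the items of a transcript, and consecutive chunks overlap in one break.

Within a body $z_{i+1}=f(z_i)$, so a chunk is determined by $(z_0,z_1,\ell,z_{\ell+1})$. When an input $y$ makes a break, this tuple is available as $(x,s,c,y)$. The detector tuned to it fires. During training, a new detector is committed if there is none.

A chunk containing both markers is a *root*. A transcript that forms a root is not passed upward. A transcript with chunks $z^1,\ldots,z^t$, where $t\ge2$, contributes $\vdash z^1\cdots z^t\,\#$ to $T_{j+1}$. The *depth* $L$ is the least $j$ for which $T_j$ is empty.

Training proceeds in sweeps through $T$. In sweep $j+1$, the anticipations below layer $j$ are already fixed. Layer $j-1$, if present, commits its detectors, while layer $j$ accumulates its lateral weights. At the end of the sweep, competition among these weights sets

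$$f(x)=\arg\max_y n_j(xy), \tag{3}$$

with ties broken arbitrarily. We call (3) the *plurality rule*. Training ends after sweep $L+1$, in which nothing reaches layer $L$.

### B. Sequence Generation

Any stored sequence can be generated from its root. A detector emits its body by following $f$ from $z_1$ for $\ell$ items, and each item is unfolded in the same way by the layer below. Since bodies partition transcripts, this yields the original sequence.

A cue taken from the middle of a sequence is harder to use, because it may begin inside a chunk at every layer. The registers are cleared and the symbols of the cue are presented. Each layer emits the chunks that lie wholly within its input. An unknown symbol, or a chunk with no detector, silences the network until it is reset.

Let $w_j$ be the input received so far by layer $j$. The layer uses a set $A_j$ of possible predecessors of $w_j$ and produces votes $G_j(y)$. If the cue began with $\vdash$, then $A_0=\{\vdash\}$. Otherwise $A_0$ contains $\vdash$ and all symbols. We set $G_L=0$. In formulas, $[\,\cdot\,]$ denotes an indicator.

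*Case 1: $w_j$ is empty.* The lateral connections give

$$G_j(y)=\sum_{a\in A_j}n_j(ay). \tag{4}$$

In the other cases, $v$ is the first item of $w_j$ and $\lambda$ is the length of its longest prefix without a break. For a chunk $z$ with duration $\ell$, put

$$I(z)=\{i:\ 1\le i\le\ell,\ z_{i-1}\in A_j,\ z_i=v\}.$$

Call $z$ *aligned* if $\ell-\lambda+1\in I(z)$.

*Case 2: $w_j$ is nonempty and has no break.* Summing over all detectors of the layer,

$$G_j(y)=\sum_z n_j(z)\Bigl([z\text{ aligned}]\,[y=z_{\ell+1}]+\bigl|\{i\in I(z):i\le\ell-\lambda\}\bigr|\,[y=f(e)]\Bigr). \tag{5}$$

*Case 3: $w_j$ has a break.* The layer sends upward the set

$$A_{j+1}=\{z:\ z\text{ is aligned and }z_{\ell+1}=v'\}, \tag{6}$$

and translates the votes that come back:

$$G_j(y)=\sum_z G_{j+1}(z)\Bigl([\ell=c]\,[y=z_{\ell+1}]+[\ell>c]\,[y=f(e)]\Bigr). \tag{7}$$

The output is $G_0$. To continue the sequence, the winning symbol is fed back as input.

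### C. Example

Take the sequence $\vdash ABACABAD\,\#$, of degree 4. The first sweep gives $f(A)=B$, $f(B)=f(C)=A$ and $f(D)=\#$. The chunks are

$$z^1={\vdash}[ABA]C,\qquad z^2=A[CABA]D,\qquad z^3=A[D]\#.$$

Layer 1 receives $\vdash z^1z^2z^3\,\#$ and stores it as a root.

The cue $BA$ falls under Case 2. Both $z^1$ and $z^2$ are aligned, so $C$ and $D$ receive one vote each. The cue $ACABA$ falls under Case 3, with $A_1=\{z^1\}$. Layer 1 returns $z^2$, whose duration equals $c=4$, so the only vote goes to $D$.

## IV. Analysis of the Algorithm

Throughout this section the anticipations are any admissible ones, unless the plurality rule is named.

For a nonempty subsequence $w$ of $T_j$ that does not contain $\#$, let $d(w)$ be its number of followers minus one, and let

$$\mathrm{err}(w)=n_j(w)-\max_y n_j(wy).$$

A set $W$ of such subsequences is *independent* if no member is a suffix of another. We write $d(W)$ and $\mathrm{err}(W)$ for the sums over $W$. The *branching number* $b_j$ is the maximum of $d(W)$ over independent sets in $T_j$.

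*Proposition 1:* We have $b_0\le m$. Moreover, if $W$ is independent in $T$ and $n(w)\le\theta$ for all $w\in W$, then every flat model $P$ satisfies

$$\mathrm{err}(W)\le E(P)+\theta|P|. \tag{8}$$

*Proof:* Fix $P$ and an independent set $W$. For $w\in W$, let $P_w$ be the set of contexts having $w$ as a proper suffix. Let $E_w$ count the errors made immediately after occurrences of $w$. Of two suffixes of one string, one is a suffix of the other. Hence the sets $P_w$ are disjoint, and no error is counted twice.

Consider an occurrence of $w$ at which no context in $P_w$ wins. The winner, if any, is the longest context that is a suffix of $w$. It is therefore the same at all such occurrences. So $w$ has at most $1+|P_w|+E_w$ followers. Summing gives $d(W)\le|P|+E(P)$.

If $P_w$ is empty, the same observation gives $\mathrm{err}(w)\le E_w$. Otherwise $\mathrm{err}(w)\le\theta\le\theta|P_w|$. Summing gives (8). Q.E.D.

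We next relate adjacent layers. Let $w$ be a subsequence of $T_{j+1}$ containing an item. Its *expansion* $\varphi(w)$ is obtained by deleting the markers of $w$ and joining its chunks along their overlaps. Expansion has the following property.

$(*)$ For each training sequence, the occurrences of $w$ in its transcript at layer $j+1$ correspond one-to-one to the occurrences of $\varphi(w)$ in its transcript at layer $j$.

Indeed, $\varphi(w)$ begins and ends with a break, and being a break depends only on the pair. Every occurrence of $\varphi(w)$ is thus cut into the same chunks. They are not roots, so they are passed upward. A marker in $w$ imposes no extra condition, since the chunk next to it already contains that marker.

Suppose $u$ is a subsequence of $T_j$ that ends with a break and does not contain $\#$. Let $Q(u)$ be the set of subsequences that extend $u$ to the right without a further break, including $u$ itself. Let $V(u)$ be the set of those that extend $u$ exactly through the next break.

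*Proposition 2:* Let $U$ be an independent set in $T_j$ whose members end with breaks. Then the sets $Q(u)$, $u\in U$, are disjoint and their union is independent. Furthermore,

$$|V(u)|-1=d(Q(u)),\qquad n_j(u)-\max_{p\in V(u)}n_j(p)\le\mathrm{err}(Q(u)). \tag{9}$$

*Proof:* Suppose $p\in Q(u)$ is a suffix of $p'\in Q(u')$. Since $p$ contains a break, its last break is also the last break of $p'$. Deleting what follows that break shows that $u$ is a suffix of $u'$. Hence $u=u'$, and then $p=p'$. This proves the first assertion.

Extension by one component defines a finite tree starting at $u$, with inner nodes $Q(u)$ and leaves $V(u)$. An inner node $p$ has $d(p)+1$ children, which gives the equality. For the inequality, walk from $u$ to a leaf, always taking a most frequent follower. The step from $p$ loses exactly $\mathrm{err}(p)$ occurrences. Q.E.D.

The next proposition is the central one. It shows that branching at a higher layer is always accounted for by an independent set at the layer below.

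*Proposition 3:* We have $b_{j+1}\le b_j$, and layer $j$ commits at most $2b_j+1$ detectors.

*Proof:* Let $W$ be independent in $T_{j+1}$. A member whose last chunk contains $\#$ has only one follower and may be discarded. Assume first that the one-component string $\vdash$ is not in $W$.

Suppose $\varphi(w)$ is a suffix of $\varphi(w')$, with $w,w'\in W$. Then the chunks of $w$ are the last chunks of $w'$. If $w$ does not begin with $\vdash$, it is a suffix of $w'$. If it does, so does $\varphi(w)$. This forces $\varphi(w)=\varphi(w')$, and $w'$ is a suffix of $w$. In both cases $w=w'$. Thus $\varphi$ is injective on $W$, and $U=\varphi(W)$ is independent.

By $(*)$, the followers of $w$ correspond to the members of $V(\varphi(w))$, with equal counts. Proposition 2 now shows that $W^\downarrow=\bigcup_{u\in U}Q(u)$ is independent in $T_j$ and that

$$d(W)=d(W^\downarrow),\qquad \mathrm{err}(W)\le\mathrm{err}(W^\downarrow). \tag{10}$$

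Now suppose $\vdash$ belongs to $W$. Form $U$ from the other members, and add all pairs $\vdash\! s$ that occur in $T_j$. The set stays independent, because these pairs are shorter than any expansion and cannot be proper suffixes. Each follower of $\vdash$ in $T_{j+1}$ lies in some $V(\vdash\! s)$. By (9), the contribution of $\vdash$ to $d(W)$ is at most

$$\sum_s|V(\vdash\! s)|-1=d(\vdash)+\sum_s d(Q(\vdash\! s)),$$

where the right side is evaluated in $T_j$. The set $\{\vdash\}\cup\bigcup_{u\in U}Q(u)$ is independent, so again $d(W)\le b_j$. This proves $b_{j+1}\le b_j$.

To count detectors, let $U$ be the set of breaks occurring in $T_j$ that do not contain $\#$. It is independent. By admissibility, an item $x$ begins at most $d(x)$ members of $U$, while $\vdash$ begins $d(\vdash)+1$. The items together with $\vdash$ form an independent set, so $|U|\le b_j+1$. The chunks are exactly the members of the sets $V(u)$, $u\in U$. By Proposition 2, their number is

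$$|U|+\sum_{u\in U}d(Q(u))\le2b_j+1.$$

Q.E.D.

*Proposition 4:* The depth satisfies $L\le k$. Under the plurality rule, every item of layer $j$ occurs at most $F/2^j$ times in $T_j$, and hence $L\le1+\log F$.

*Proof:* Suppose $T_{j+1}$ is nonempty. Then $T_j$ has an inner break, so by admissibility some item has two followers. The degree of $T_j$ is thus at least 2.

Suppose also that a marker-free $w$ of length $t\ge1$ has two followers in $T_{j+1}$. By (9), some member of $Q(\varphi(w))$ has two followers in $T_j$. It has length at least $t+2$, and at least $t+1$ after removal of an initial $\vdash$. The degree therefore falls by at least one from each nonempty layer to the next, and $L\le k$.

An item $z$ of layer $j+1$ is not a root, so it contains an inner break $xy$. Under (3),

$$n_{j+1}(z)\le n_j(xy)\le\tfrac12\bigl(n_j(xy)+n_j(xf(x))\bigr)\le\tfrac12 n_j(x). \tag{11}$$

Induction gives the bound $F/2^j$. Since $T_{L-1}$ contains an item, $F/2^{L-1}\ge1$. Q.E.D.

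*Proposition 5:* For every nonempty cue $u$ without $\#$, whether or not it begins with $\vdash$, the output is $G_0(y)=n(uy)$. It is computed from the registers and the two global bits with a bounded number of arithmetic operations per unit and connection.

*Proof:* We show, downward from the highest layer consulted, that

$$G_j(y)=\sum_{a\in A_j}n_j(a\,w_j\,y). \tag{12}$$

For $j=0$ this is the assertion. It holds for $j=L$ because $T_L$ is empty, and in Case 1 by (4).

In Case 2, an occurrence of $w_j$ lies within one body. If it is preceded by a member of $A_j$, it starts at a position $i\in I(z)$ with $i+\lambda-1\le\ell$. Conversely, every such position gives an occurrence, since both $w_j$ and the body follow $f$ from $v$. The follower is $z_{\ell+1}$ if $i+\lambda-1=\ell$, and $f(e)$ otherwise. This is (5).

In Case 3, consider an occurrence of $aw_j$ with $a\in A_j$. The first $\lambda$ items of $w_j$ end the body of a chunk $z'\in A_{j+1}$. The next chunks form $w_{j+1}$. The last $c$ items begin the body of a chunk $z$ with $\ell\ge c$. This gives an occurrence of $z'w_{j+1}z$ in $T_{j+1}$.

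Conversely, take any occurrence of $z'w_{j+1}z$ with $z'\in A_{j+1}$ and with $z$ of duration at least $c$. By (6), $z'$ ends with a member of $A_j$ followed by the first $\lambda+1$ items of $w_j$. The overlaps force $z$ to begin with the last break of $w_j$, and its body then follows $f$. We recover exactly one occurrence of $aw_j$, and the two constructions are inverse. The follower is $z_{\ell+1}$ if $\ell=c$, and $f(e)$ if $\ell>c$. Hence (7) carries (12) from layer $j+1$ to layer $j$.

This correspondence also shows that a cue which produces an uncommitted chunk does not occur in $T$. Silence is then the correct output.

It remains to compute $I(z)$ without storing bodies. For an item $a$, let $\tau(a)$ be the least $i\ge1$ with $f^i(a)=v$, and let $\alpha(a)=[f^{\tau(a)-1}(a)\in A_j]$. If there is no such $i$, put $\tau(a)=\infty$ and $\alpha(a)=0$. The finite values satisfy

$$(\tau(a),\alpha(a))=\begin{cases}(1,\ [a\in A_j])&\text{if }f(a)=v,\\ (1+\tau(f(a)),\ \alpha(f(a)))&\text{otherwise.}\end{cases} \tag{13}$$

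They are found by one wave of activity running backward along the modulator links from $v$. Each link is used at most once.

Along the chain $z_1,f(z_1),\ldots$, the first position of $v$ is $i_1=1$ if $z_1=v$, and $i_1=1+\tau(z_1)$ otherwise. Its predecessor lies in $A_j$ exactly when $z_0\in A_j$ in the first case, and when $\alpha(z_1)=1$ in the second. The later positions of $v$ are $i_1+t\tau(v)$ for $t\ge1$, and their predecessors lie in $A_j$ exactly when $\alpha(v)=1$. Thus $I(z)$ consists of at most one point and one arithmetic progression, cut off at $\ell$. A detector can test alignment and evaluate its term in (5) with a bounded number of operations. Q.E.D.

We can now state the main result.

*Theorem 1:* Let $T$ be any training set, with degree $k$, multiplicity $F$, and $m$ as in (1). Under the plurality rule, the network of Sections II and III has the following properties.

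(a) It uses $L\le\min(k,\,1+\log F)$ layers of seven registers each, and training ends after $L+1$ sweeps.

(b) Each layer commits at most $2m+1$ detectors, and the network has $O(mL)$ units and connections.

(c) After any cue $u$, it outputs $n(uy)$ for every $y$. In particular, it produces the next symbol whenever the cue determines it, and the whole remainder of a sequence from any cue that occurs only once.

*Proof:* Part (a) is Proposition 4, and part (c) follows from Proposition 5. Propositions 1 and 3 give $b_j\le b_0\le m$, and hence the bound on detectors.

Each symbol either ends a context of an optimal flat model or is followed by an error. So there are at most $m$ symbols, and every layer has at most $2m+1$ items. Its lateral connections number $\sum_x(1+d(x))\le(2m+2)+b_j$, where $x$ ranges over the items and $\vdash$. The remaining connections number $O(1)$ per item or detector. Q.E.D.

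The network can also be compared with the best hierarchy chosen with hindsight.

*Corollary 1:* Let $g$ be the size of the smallest context-free grammar that generates only the concatenation $X$ of the training sequences. Under the plurality rule, the network commits $O(g\log^3N)$ detectors.

*Proof:* Sort the prefixes of $X$ lexicographically, reading from right to left, and list the component that follows each, using a sentinel for $X$ itself. This list is the Burrows–Wheeler transform of the reversal of $X$. Let $\rho$ be its number of runs of equal entries.

The prefixes ending in $w$ form an interval that contains at least $d(w)$ run boundaries. For an independent set these intervals are disjoint, so $b_0<\rho$. Kempa and Kociumaka [11] proved that a string of length $N$ with $\zeta$ Lempel–Ziv phrases has $O(\zeta\log^2N)$ such runs. Also $\zeta=O(g)$ [3], and reversal does not change $g$. Propositions 3 and 4 complete the proof. Q.E.D.

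## V. Other Model Properties

### A. Efficiency of One-Shot Training

The modulators of [22] learn from a single occurrence. That is enough here too, if the occurrence is random. Let the $t$th occurrence of $x$ in its training sweep overwrite $f(x)$ with its follower with probability $1/t$. Then $f(x)$ is the follower of a uniformly chosen occurrence.

*Proposition 6:* Under this rule, parts (b) and (c) of Theorem 1 still hold, and $\Pr(L>j)\le NF/2^j$.

*Proof:* The anticipations are admissible, which is all that (b) and (c) require. Put $\Phi_j=\sum_x n_j(x)^2$, summed over items. Then $\Phi_0\le NF$.

Every chunk passed upward begins or ends with an inner break. The counts of the chunks beginning with a given inner break $xy$ sum to $n_j(xy)$, as do the counts of those ending with it. Hence $\Phi_{j+1}\le2\sum n_j(xy)^2$, summed over inner breaks.

Condition on $T_j$ and put $\pi_{xy}=n_j(xy)/n_j(x)$. The pair $xy$ is a mismatch with probability $1-\pi_{xy}$. Therefore

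$$\mathbb E[\Phi_{j+1}\mid T_j]\le2\sum_x n_j(x)^2\sum_y\pi_{xy}^2(1-\pi_{xy})\le\tfrac12\Phi_j,$$

because $\pi(1-\pi)\le1/4$. Finally, $L>j$ implies $\Phi_j\ge1$, and Markov's inequality applies. Q.E.D.

### B. Progress Through the Layers

The next result compares each layer with every flat model at once. It applies in particular to noisy data, for which a small flat model makes many errors.

*Theorem 2:* Under the plurality rule, for every $j<L$, the number of occurrences of mismatches in $T_j$ is at most

$$\min_P\Bigl(E(P)+\frac{F\,|P|}{2^j}\Bigr).$$

*Proof:* This number is $\mathrm{err}(W)$, where $W$ is the set of items of layer $j$. Each member of $W$ occurs at most $F/2^j$ times. Apply the operation $W\mapsto W^\downarrow$ of (10) repeatedly, down to layer 0. It never produces the string $\vdash$ alone and never decreases $\mathrm{err}$. It also never increases the largest count, since a member of $Q(\varphi(w))$ occurs at most as often as $w$. Now apply (8) with $\theta=F/2^j$. Q.E.D.

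Thus, however long the contexts of $P$ may be, a layer of height at least $\log(|P|/\varepsilon)$ mispredicts at most $E(P)+\varepsilon N$ of its inputs on the training set.

### C. Multiple Sequences

Suppose now that sequences arrive one at a time, and that none is presented again after the next arrives. Existing anticipations and detectors are never retuned. Each new sequence is added once to the counts, and only new items receive new anticipations. We consider two rules.

- *Rule A* applies (3) to the new items, layer by layer. It needs at most $L+1$ presentations of the new sequence.
- *Rule B* sets $f(x)$ to the first follower of $x$, before testing for a break. All layers learn together, and one presentation suffices.

Let $F_1$ be the largest number of occurrences of a symbol within one sequence.

*Theorem 3:* Under either rule and in any order, parts (b) and (c) of Theorem 1 hold after each arrival for the set learned so far, and every earlier root still generates its sequence. Suppose further that a fixed training set is presented in uniformly random order. For $0<\eta<1$, put $R=\log(N(q+1)/\eta)$. Then, with probability at least $1-\eta$,

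$$L\le2R\,(1+\log F_1)\ \text{ under Rule A},\qquad L\le2RF_1\ \text{ under Rule B}.$$

*Proof:* The transcripts of a sequence depend only on the anticipations of their own items, and these never change. After each arrival the network is therefore the one defined by some admissible anticipations for the current set. This gives the first assertion.

For an item $x$ of layer $j$, let $\psi(x)=\varphi^j(x)$ be its expansion down to layer 0. By $(*)$, the number $n_S(x)$ of occurrences of $x$ in the transcript of $S$ equals the number of occurrences of $\psi(x)$ in $S$. In particular $n_S(x)\le F_1$. The *owner* of a subsequence of $T$ is the earliest sequence containing it. So $f(x)$ is set while the owner of $\psi(x)$ is learned.

1°. *The subsequences starting at one position have few owners.* Fix one of the $N$ positions. As a subsequence starting there is lengthened, the set of sequences containing it shrinks. List the $q$ sequences so that all these sets are initial segments. This list does not depend on the order of arrival.

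Each owner arrives earlier than all its predecessors in the list. Let $K$ count the sequences with this property. For a random order, the $i$th sequence has it with probability $1/i$, independently over $i$. Hence

$$\mathbb E\,2^K=\prod_{i=1}^q(1+1/i)=q+1,$$

and $\Pr(K>R)\le\eta/N$. With probability at least $1-\eta$, every position has at most $R$ owners. Assume this event.

2°. *Some chain of $L$ items has at most $2R$ owners.* Choose an item $x_{L-1}$ of the top layer. Given $x_{j+1}$, regard it as a chunk of layer $j$. Let $x_jy_j$ be its first break if that is inner. Otherwise let $x_jy_j$ be its last break, which is inner because the chunk is not a root.

In both cases $\psi(x_j)$ is a subsequence of $\psi(x_{j+1})$. In the first case it is a prefix, and in the second $\psi(x_{j+1})$ begins with $\vdash$. The expansions that begin with $\vdash$ are therefore prefixes of $\psi(x_{L-1})$. The others form the lower part of the chain and are all prefixes of the highest among them. Each of the two groups starts at a common position of $T$, so 1° gives at most $2R$ owners.

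3°. *Each owner accounts for few items of the chain.* Since the expansions are nested, the items with a given owner $S$ are consecutive. Suppose $x_j$ and $x_{j+1}$ are two of them. Then $n_S(x_{j+1})\le n_S(x_jy_j)$, and $y_j\ne f(x_j)$. Under Rule A this count is at most $n_S(x_j)/2$, as in (11). Under Rule B it is at most $n_S(x_j)-1$. All these counts lie between 1 and $F_1$. So $S$ accounts for at most $1+\log F_1$ items under Rule A and at most $F_1$ under Rule B. Together with 2°, this proves the theorem. Q.E.D.

The assumption on the order cannot be dropped. Present $S^i={\vdash}\,a_1\cdots a_i\,\#$ in the order $i=1,\ldots,q$, with distinct symbols $a_i$. Here $F_1=1$, the two rules coincide, and $m\le2q$. Layer 0 learns $f(a_i)=\#$, so every pair is a break.

For $1\le j<i$, the transcript of $S^i$ at layer $j$ has the form $\vdash y_1\cdots y_{i-j}u_i\,\#$. The $y_t$ are distinct and do not depend on $i$, while $u_i$ occurs in no other transcript. This is clear for $j=1$. If it holds at layer $j$, then $y_t$ is first followed by $u_{t+j}$, so the bodies are $y_1,\ldots,y_{i-j-1}$ and $y_{i-j}u_i$. This gives the same form at layer $j+1$ whenever $i>j+1$.

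Hence $L=q$, and $\Omega(q^2)$ detectors are committed. In random order the same material needs only $O(\log q)$ layers and $O(q\log q)$ detectors, with high probability.

### D. A Lower Bound

Theorem 1 pays a factor of about $\log F$ in size for dispensing with detectors of unlimited span. In the worst case, almost all of this factor is necessary.

Call a class of deterministic sequence generators *succinct* if a member with $M$ units and connections is specified by $O(M\log M)$ bits, and this specification determines the set of sequences it stores. The architecture and the method of training are unrestricted.

*Theorem 4:* Fix a succinct class. For every sufficiently large $h$ there is a training set with $m=\Theta(h)$ and $\log F=\Theta(h)$ such that every member of the class storing exactly this set has size

$$M=\Omega\!\left(\frac{m\log F}{\log\log F}\right).$$

If $M$ is polynomial in $h$, and the generator runs without external input and keeps its changing state in registers of $O(\log M)$ bits, then it needs $\Omega(\log F/\log\log F)$ registers. On these training sets, the part of our network that generates from roots is itself succinct.

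*Proof:* Define the ruler sequences by $Z_1=a_1$ and $Z_{i+1}=Z_ia_{i+1}Z_i$. Position $t$ of $Z_h$ holds $a_{1+\nu(t)}$, where $2^{\nu(t)}$ is the largest power of 2 dividing $t$. Consider the training sets consisting of $Z_h$ and $h-1$ distinct nonempty proper prefixes of it, with markers added. For each of them $2^{h-1}\le F\le h2^{h-1}$.

The prefix of length $t$ ends with $Z_i$ exactly when $2^i$ divides $t+1$. Sufficiency follows from the formula for the symbols, and necessity from the position of the middle symbol of $Z_i$. Let the contexts $\vdash,a_2,\ldots,a_h$ anticipate $a_1$, and let $Z_i$ anticipate $a_{i+1}$ for $i<h$. By masking, this flat model errs only at the $h$ end markers. There are $h$ symbols, so $h\le m<3h$.

There are $\binom{2^h-2}{h-1}=2^{\Omega(h^2)}$ such training sets, and only $2^{O(M\log M)}$ generators of size at most $M$. Some set therefore requires $M=\Omega(h^2/\log h)$.

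While producing $Z_h$ and then stopping, a deterministic generator passes through at least $2^h-1$ distinct states. With $O(\log h)$ bits per register, it needs $\Omega(h/\log h)$ registers.

For the last assertion, it suffices to show that all durations are $O(h)$. In any subsequence of $Z_h$, the symbol of largest index occurs once. Hence $Z_h$ contains no block repeated twice in succession, and no two occurrences of a subsequence overlap. By $(*)$, the same absence of overlaps holds in every transcript.

In a layer with $D$ items, a body longer than $2D$ would complete two turns of a cycle of $f$ and begin a third. This would give overlapping occurrences. Thus every duration is at most $2D\le4m+2$. Each modulator link and detector tuple is then specified by $O(\log h)$ bits. Q.E.D.

## VI. General Discussion

Wang and Yuwono [22] asked at which level of a hierarchy a detector should be selected, and how learning should proceed across levels. The results above give one answer. A layer commits a detector when its anticipation fails at the end of a new chunk, and the next layer applies the same rule to the resulting stream. Neither the degree nor the lengths of the chunks need be known beforehand.

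The results also bear on Lashley's objection to associative chaining [15]. Every anticipation in the network links one item to the next. Yet logarithmically many layers of such links, together with durations and chunk detectors, recover the exact statistics of contexts of every length. The bound on the size of a layer needs only that an anticipated follower has actually occurred. The choice among followers matters for the depth.

Several limits should be kept in view. The seven registers are per layer, as in the hierarchy proposed in [22], and two of them are exact counters. Cued recall uses a wave of activity and integer arithmetic, and we have not shown that it tolerates noise in the units or in the cue. The guarantees concern the training set and say nothing about generalization to new syntax. Finally, for adversarial orders of arrival, our incremental rules preserve recall and layer size but may lose the depth bound. Whether some mismatch-driven rule can keep all three without rehearsal remains open.

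## References

[1] O. Avnery, "Efficient Lempel-Ziv prediction with the run-length BWT," arXiv:2611.01874, 2026.

[2] J. Cassaigne, "Complexité et facteurs spéciaux," *Bull. Belg. Math. Soc.*, vol. 4, pp. 67–88, 1997.

[3] M. Charikar *et al.*, "The smallest grammar problem," *IEEE Trans. Inform. Theory*, vol. 51, pp. 2554–2576, 2005.

[4] L. Depuydt, T. Gagie, B. Langmead, G. Manzini, and N. Prezza, "Suffixient sets," arXiv:2312.01359, 2023.

[5] F. Durand, "A characterization of substitutive sequences using return words," *Discrete Math.*, vol. 179, pp. 89–101, 1998.

[6] J. L. Elman, "Finding structure in time," *Cognit. Sci.*, vol. 14, pp. 179–211, 1990.

[7] H. Fujimaru, G. Navarro, G. Romana, and C. Urbina, "Smallest suffixient sets: Effectiveness, resilience, and calculation," arXiv:2506.05638, 2025.

[8] Z. S. Harris, "From phoneme to morpheme," *Language*, vol. 31, pp. 190–222, 1955.

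[9] T. Iiyama, M. Suzuki, and Y. Matsuo, "SUNTA: Hierarchical video prediction with surprise-based chunking," arXiv:2607.02087, 2026.

[10] A. Jeż, "Approximation of grammar-based compression via recompression," *Theoret. Comput. Sci.*, vol. 592, pp. 115–134, 2015.

[11] D. Kempa and T. Kociumaka, "Resolution of the Burrows-Wheeler transform conjecture," in *Proc. 61st IEEE Symp. Found. Comput. Sci.*, 2020, pp. 1002–1013.

[12] T. Kociumaka, G. Navarro, and N. Prezza, "Toward a definitive compressibility measure for repetitive sequences," *IEEE Trans. Inform. Theory*, vol. 69, pp. 2074–2092, 2023.

[13] D. Kosolobov, "Compressed index with construction in compressed space," arXiv:2602.13735, 2026.

[14] V. Kosoy, "Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences," arXiv:2603.26852, 2026.

[15] K. S. Lashley, "The problem of serial order in behavior," in *Cerebral Mechanisms in Behavior*, L. A. Jeffress, Ed. New York: Wiley, 1951, pp. 112–146.

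[16] G. A. Miller, "The magical number seven, plus or minus two," *Psychol. Rev.*, vol. 63, pp. 81–97, 1956.

[17] C. G. Nevill-Manning and I. H. Witten, "Identifying hierarchical structure in sequences: A linear-time algorithm," *J. Artif. Intell. Res.*, vol. 7, pp. 67–82, 1997.

[18] A. Pagnoni *et al.*, "Byte latent transformer: Patches scale better than tokens," arXiv:2412.09871, 2024.

[19] J. Schmidhuber, "Learning complex, extended sequences using the principle of history compression," *Neural Computat.*, vol. 4, pp. 234–242, 1992.

[20] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, pp. 362–391, 1983.

[21] D. L. Wang and M. A. Arbib, "Timing and chunking in processing temporal order," *IEEE Trans. Syst. Man Cybern.*, vol. 23, pp. 993–1009, 1993.

[22] D. L. Wang and B. Yuwono, "Anticipation-based temporal pattern generation," *IEEE Trans. Syst. Man Cybern.*, vol. 25, pp. 615–628, 1995.

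[23] D. L. Wang and B. Yuwono, "Incremental learning of complex temporal patterns," *IEEE Trans. Neural Networks*, vol. 7, pp. 1465–1481, 1996.

[24] J. M. Zacks, N. K. Speer, K. M. Swallow, T. S. Braver, and J. R. Reynolds, "Event perception: A mind-brain perspective," *Psychol. Bull.*, vol. 133, pp. 273–293, 2007.
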